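# Optimality of least squares among all fitting functionals for mildly ill-posed linear equations in general position

Claude

*Autonomous unpublished manuscript*

Variational regularization admits almost any function of the predicted and the measured data as fitting functional. We determine how much accuracy this freedom can buy for a mildly ill-posed linear equation in Hilbert spaces, when the functional does not know the position of the operator in the data space. For the squared-norm penalty the answer is asymptotically none. After a random rigid motion of the data space, an arbitrary Borel fitting functional with the best regularization parameter has, with high probability, at least $1-\varepsilon$ times the error of optimally tuned least squares. This holds for small noise whenever the latter error exceeds a prescribed power of the noise level $\delta$. For smooth, strongly convex penalties and a generic motion, we show that no fitting functional overcomes the saturation rate $\delta^{2/3}$, and that Hölder rates slower than $\delta^{1/2}$ force a variational inequality. Two examples treat white noise and Poisson data with high counts and low contrast.

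## 1 Introduction

A common way to solve an ill-posed equation $F(x)=y$ from noisy data $z$ is to minimize $S(F(x),z)+\lambda\Omega(x)$. Following Pöschl [14], Flemming [4] showed that existence, stability and convergence rates survive when the fitting functional $S$ is far from being a metric. His paper closes by calling for a comparison of such methods with standard Tikhonov regularization. It also asks whether higher rates become accessible in the wider framework, and whether variational inequalities can be recovered from rates. Later work has produced error bounds for particular functionals, see [12, 16]. Upper bounds, however, cannot say whether some other functional would do better. In this article we make the comparison for all fitting functionals at once, for linear operators $A$ between Hilbert spaces.

Some restriction is unavoidable, since a functional tailored to the operator can beat least squares. Weighting the residual with a power of $AA^*$ is an example (cf. [7]). But norms, Huber functionals and divergences are chosen with the noise in mind, and are then used for every operator. We express this by moving the problem: for an affine isometry $g$ of the data space, we replace $A$ by $gA$ and $z$ by $gz$. This changes neither the singular values, nor the smoothness of the solution $x^\dagger$, nor the size of the noise, nor the least squares solutions. The functional $S$ may be designed with full knowledge of $A$, $x^\dagger$ and $z$. Only $g$ is withheld from it. We require Borel measurability of $S$, but no convexity, continuity or triangle inequality.

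The operator has to satisfy a spectral condition (Assumption 2.2). It holds for polynomially decaying singular values and for continuous spectrum near zero, and it fails for exponential decay. Under this condition we prove the following.

* Let $\Omega(x)=\|x\|^2$, let the noise level $\delta$ be small, and let the best least squares error $E$ be at least $\delta^m$ for a fixed $m$. For most $g$, every regularized solution for $S$, whatever the parameter, has error at least $(1-\varepsilon)E$ (Corollary 2.7). In the worst case over the noise and over $g$, least squares is therefore optimal with asymptotic constant one.
* Let $\Omega$ be smooth and strongly convex, with $\Omega'(x^\dagger)\ne0$. For a generic $g$, which does not depend on $\delta$, no given family of fitting functionals converges at a better order than least squares (Theorem 2.8). Saturation and converse results follow for arbitrary $S$ (Corollary 2.9).

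These are not minimax lower bounds, and symmetry alone does not imply them. Spectral cut-off is unaffected by $g$ as well, and it does not saturate. The obstruction lies in the variational form of the method.

The closest results known to us come from high-dimensional regression. Optimal loss functions are determined in [3] and, with a ridge penalty, in [15], where least squares is shown to be optimal for Gaussian noise. Those papers treat convex losses that are sums over coordinates, matrices with independent Gaussian entries, and proportionally growing dimensions. Optimal quadratic functionals for a given operator are found in [1, 2]. For least squares itself, saturation and converse theorems are classical [6, 13], and converse results for variational inequalities are given in [5, 8].

Averaging over a group is the idea behind the Hunt–Stein theorem [10], and for norms Dvoretzky's theorem [11] suggests that a generic position should look Euclidean. Neither theorem is used here. Our tool is a family of reflections that fix the data and decrease the penalty.

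Section 2 contains the theory and Section 3 the two stochastic examples. Section 4 lists what remains open.

## 2 A general theory

### 2.1 Setting and assumptions

The following assumption is in force throughout.

**Assumption 2.1.**

(i) $X$ and $Y$ are separable real Hilbert spaces, and $A:X\to Y$ is bounded, linear and injective.

(ii) $\Omega:X\to[0,\infty)$ is Fréchet differentiable. With $q:=\frac12\Omega'$ and some $\kappa\ge1$,
$$\|h\|^2\le\Omega(x+h)-\Omega(x)-2\langle q(x),h\rangle\le\kappa\|h\|^2\quad\text{for all }x,h\in X.\tag{2.1}$$

(iii) The exact solution $x^\dagger$ satisfies $q(x^\dagger)\neq0$.

By (2.1), $q$ is strongly monotone with constant $1$ and Lipschitz with constant $\kappa$. For $\Omega(x)=\|x\|^2$ we have $q(x)=x$ and $\kappa=1$.

A *fitting functional* is any Borel function $S:Y\times Y\to[0,\infty]$. Let $\mathcal G$ be the group of bijective affine isometries of $Y$. With the topology of pointwise convergence it is a Polish group. For $g\in\mathcal G$, $z\in Y$ and $\lambda>0$ put
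$$T^g_\lambda(x):=S(gAx,gz)+\lambda\Omega(x).$$
Let $\mathcal M_S(g,z)$ be the set of all $x$ that minimize $T^g_\lambda$, with finite value, for some $\lambda>0$. We measure the error by
$$\operatorname{err}_S(g,z):=\inf\{\|x-x^\dagger\|:x\in\mathcal M_S(g,z)\},\qquad\inf\emptyset:=\infty .$$
A lower bound for $\operatorname{err}_S$ applies to every parameter choice rule, even to rules that know $g$ and $x^\dagger$.

For $S(y,z)=\|y-z\|^2$ nothing depends on $g$. In this case we call the parameter $\alpha$, the minimizers $x_\alpha$, and the error $\operatorname{err}_{LS}(z)$. With $L:=A^*A$ and $\xi:=z-Ax^\dagger$ we define
$$b_\alpha:=\alpha(L+\alpha)^{-1}q(x^\dagger),\qquad n_\alpha:=(L+\alpha)^{-1}A^*\xi .$$
If $\Omega(x)=\|x\|^2$, then $x_\alpha-x^\dagger=n_\alpha-b_\alpha$. In all cases
$$\|b_\alpha\|\ge\frac{\alpha\|q(x^\dagger)\|}{\|L\|+\alpha},\qquad\lim_{\alpha\to0}\|b_\alpha\|=0,\qquad\|n_\alpha\|\le\frac{\|\xi\|}{2\sqrt\alpha}.\tag{2.2}$$

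Fix $\Lambda>4\kappa$, and let $X_\alpha$ be the spectral subspace of $L$ for the interval $[4\kappa\alpha,\Lambda\alpha]$. The next assumption is used only where it is mentioned.

**Assumption 2.2.** There is $\mu>0$ such that $\dim X_\alpha\ge\alpha^{-\mu}$ for all sufficiently small $\alpha>0$.

Suppose that $A$ is compact and that its singular values lie between two positive multiples of $k^{-a}$, where $a>0$. Then the assumption holds for $\Lambda$ large enough. It also holds if the spectrum of $L$ contains an interval $[0,c]$, because then $\dim X_\alpha=\infty$ for small $\alpha$.

It is convenient to work with approximate minimizers. For $\gamma>0$, let $\mathcal M^\gamma_S(g,z)$ consist of all $x$ with $T^g_\lambda(x)<\inf T^g_\lambda+\lambda\gamma$ for some rational $\lambda>0$. For $B\subseteq X$ set
$$\Gamma^\gamma(B):=\{g\in\mathcal G:\mathcal M^\gamma_S(g,z)\cap B\ne\emptyset\}.$$

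**Lemma 2.3.**

*(i) $\mathcal M_S(g,z)\subseteq\mathcal M_S^\gamma(g,z)$.*

*(ii) If $x\in\mathcal M_S^\gamma(g,z)$ and $S(gAx',gz)\le S(gAx,gz)$, then $\Omega(x')>\Omega(x)-\gamma$.*

*(iii) For closed $B$, the set $\Gamma^\gamma(B)$ is universally measurable and has the Baire property.*

*Proof.* Let $x$ minimize $T^g_\lambda$ with value $m<\infty$. For $\lambda\le\lambda'\le(1+\varepsilon)\lambda$ we have $T^g_{\lambda'}(x)\le(1+\varepsilon)m$ and $\inf T^g_{\lambda'}\ge m$. This gives (i). If (ii) failed, then $T^g_\lambda(x')\le T^g_\lambda(x)-\lambda\gamma<\inf T^g_\lambda$ for the parameter belonging to $x$, which is impossible.

Finally, $\Gamma^\gamma(B)$ is the union over rational $\lambda$ of the sets $\{g:\inf_BT^g_\lambda<\inf_XT^g_\lambda+\lambda\gamma\}$. The strict sublevel sets of both infima are projections of Borel sets. Hence $\Gamma^\gamma(B)$ lies in the $\sigma$-algebra generated by the analytic sets, whose members have both properties [9, Section 21]. □

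The same argument gives joint measurability when $z$, $\gamma$ and a closed ball $B$ depend on a further parameter in a Borel way. Probabilities of events that may be non-measurable are understood as outer probabilities.

### 2.2 An exchange principle

If $g\in\mathcal G$ maps the range of $A$ onto itself, we write $g\cdot x:=A^{-1}gAx$. The first lemma is the only place where $S$ enters the lower bounds.

**Lemma 2.4 (exchange).** *Let $G\subset\mathcal G$ be a finite group whose elements fix $z$ and map the range of $A$ onto itself. Let $B\subseteq X$ satisfy $\sup_B\Omega-\inf_B\Omega\le\omega$. Assume that, for each $x\in B$, at most $\pi|G|$ elements $g\in G$ satisfy $\Omega(g\cdot x)>\Omega(x)-2\gamma$. Then, for every $S$ and every $f\in\mathcal G$,*
$$\#\{g\in G:fg\in\Gamma^\gamma(B)\}\le(1+\omega/\gamma)\,\pi\,|G|.$$

*Proof.* For each $g$ in the set on the left choose $x_g\in\mathcal M^\gamma_S(fg,z)\cap B$. Split these $g$ into at most $1+\omega/\gamma$ classes, such that $\Omega(x_g)$ varies by at most $\gamma$ within a class.

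In a given class, pick $g$ with the smallest value of $S(fgAx_g,fz)$. Let $g'$ be any member of the class and put $x':=(g'^{-1}g)\cdot x_g$. Then $fg'Ax'=fgAx_g$, and hence $S(fg'Ax',fz)\le S(fg'Ax_{g'},fz)$. Since $fg'z=fz$, Lemma 2.3 (ii) yields
$$\Omega\big((g'^{-1}g)\cdot x_g\big)>\Omega(x_{g'})-\gamma\ge\Omega(x_g)-2\gamma .$$
By assumption, this holds for at most $\pi|G|$ elements $g'$. □

We now construct such groups. Suppose that some direction $w$ decreases both the residual and the penalty. The decrease of the residual can be spent on a displacement in $X_\alpha$, where it costs little penalty. There are exponentially many ways to do so.

**Lemma 2.5 (reflections).** *Let $\alpha,\sigma>0$, and let $w\in X$ satisfy $\|w\|\le1$ and $\|Aw\|^2\le\alpha$. Let $V_0\subseteq X_\alpha$ be a subspace of dimension $d\ge1$ that is orthogonal to $w$ and $Lw$, and let $P$ be the orthogonal projection onto $V_0$. Put*
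$$p(x):=\langle q(x),w\rangle,\qquad r(x):=\alpha^{-1}\langle Ax-z,Aw\rangle,\qquad\theta:=\frac{\sigma}{20\sqrt\Lambda},\qquad\gamma:=\frac{\sigma^2}{12\Lambda}.$$
*There is a group $G\subset\mathcal G$ of order $2^d$, whose elements fix $z$ and map the range of $A$ onto itself, with the following property. If*
$$r(x)\ge\sigma,\qquad|p(x)-r(x)|\le\theta,\qquad\|Pq(x)\|\le\theta,\qquad\alpha^{-1}\|PA^*(Ax-z)\|\le\theta,\tag{2.3}$$
*then at most $e^{-d/8}|G|$ elements $g\in G$ satisfy $\Omega(g\cdot x)>\Omega(x)-2\gamma$.*

*Proof.* Fix a unit vector $v_0\in V_0$. For $v\in V_0$ put $\tilde v:=v+\langle v,v_0\rangle w$, and let $V:=\{\tilde v:v\in V_0\}$. Equip $V$ with the Euclidean norm $|\tilde v|:=\|A\tilde v\|/\sqrt\alpha$. We have $v\perp w$ and $Av\perp Aw$. Therefore $|\tilde v|^2\ge4\kappa\|v\|^2$ and $\|\tilde v\|^2\le2\|v\|^2$, so that
$$\|v\|\le\tfrac12|\tilde v|,\qquad\kappa\|\tilde v\|^2\le\tfrac12|\tilde v|^2,\qquad|\tilde v_0|^2\le\Lambda+1.\tag{2.4}$$

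The linear functional $\tilde v\mapsto\langle v,v_0\rangle$ on $(V,|\cdot|)$ thus has norm $\ell\ge(\Lambda+1)^{-1/2}\ge0.89/\sqrt\Lambda$. Choose an orthonormal basis $\tilde v_1,\dots,\tilde v_d$ of $(V,|\cdot|)$ on which this functional takes the constant value $\ell/\sqrt d$. For $I\subseteq\{1,\dots,d\}$ define
$$g_I(y):=y-\frac2\alpha\sum_{k\in I}\langle y-z,A\tilde v_k\rangle A\tilde v_k.\tag{2.5}$$
These maps are products of commuting reflections in hyperplanes through $z$. They form the group $G$.

Let $x$ satisfy (2.3). For $v\in V_0$ we have
$$\begin{aligned}\alpha^{-1}\langle Ax-z,A\tilde v\rangle&=r(x)\langle v,v_0\rangle+\alpha^{-1}\langle PA^*(Ax-z),v\rangle,\\ \langle q(x),\tilde v\rangle&=p(x)\langle v,v_0\rangle+\langle Pq(x),v\rangle.\end{aligned}\tag{2.6}$$
Write $g_I\cdot x=x+\Delta$, where $\Delta=-2\sum_{k\in I}c_k\tilde v_k$ and $c_k:=\alpha^{-1}\langle Ax-z,A\tilde v_k\rangle$. By (2.3), (2.4) and the first line of (2.6), the vector $(c_k)$ is within Euclidean distance $\theta/2$ of the constant vector $r(x)\ell/\sqrt d$. If $|I|\ge d/4$, it follows that
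$$|\Delta|\ge r(x)\ell-\theta\ge0.84\,\sigma/\sqrt\Lambda\ge16\,\theta .$$

Since $g_I$ is an isometry fixing $z$, we have $2\alpha^{-1}\langle Ax-z,A\Delta\rangle=-|\Delta|^2$. The two expressions in (2.6) differ by at most $3\theta\|v\|\le\frac32\theta|\tilde v|$. Hence $2\langle q(x),\Delta\rangle\le-|\Delta|^2+3\theta|\Delta|$. With (2.1) and (2.4) we obtain
$$\Omega(x+\Delta)-\Omega(x)\le-\tfrac12|\Delta|^2+3\theta|\Delta|\le-\tfrac14|\Delta|^2\le-\frac{\sigma^2}{6\Lambda}=-2\gamma .$$
By Hoeffding's inequality, the proportion of sets $I$ with $|I|<d/4$ is at most $e^{-d/8}$. □

### 2.3 Comparison with least squares

In this subsection $\Omega(x)=\|x\|^2$. For a finite-dimensional subspace $Y_0\subseteq Y$, consider the maps $y\mapsto z+U(y-z)$, where $U$ is orthogonal and equals the identity on $Y_0^\perp$. They form a compact subgroup of $\mathcal G$. We denote its Haar probability measure by $\mathbb P_{z,Y_0}$.

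The main theorem bounds the probability that a convex set near $x^\dagger$, which the least squares solutions avoid, contains a regularized solution for $S$. It is non-asymptotic, and it applies to sublevel sets of any convex error measure.

**Theorem 2.6 (comparison).** *Let $z\in Y$ and $0<\eta\le R$. Let $K$ be a nonempty closed convex subset of the closed ball of radius $R$ around $x^\dagger$, with $\operatorname{dist}(x_\alpha,K)\ge\eta$ for all $\alpha>0$. Let $0\le\underline\alpha<\bar\alpha$ satisfy*
$$\|b_{\bar\alpha}\|\ge3(\|n_{\bar\alpha}\|+R),\qquad\text{and}\qquad\underline\alpha=0\ \text{ or }\ \|n_{\underline\alpha}\|\ge3(\|b_{\underline\alpha}\|+R).\tag{2.7}$$
*Let $N$ be a finite measurable function with $0\le N(\alpha)\le\dim X_\alpha$, and put $\gamma:=\eta^2/(108\Lambda)$. Then there is a finite-dimensional subspace $Y_1\subseteq Y$ such that, for every finite-dimensional $Y_0\supseteq Y_1$ and every fitting functional $S$,*
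$$\mathbb P_{z,Y_0}\big(\Gamma^\gamma(K)\big)\le C\Big(\frac{\|x^\dagger\|}{\eta}\Big)^6\int_{\underline\alpha/2}^{\bar\alpha}\exp\Big(-c\,\frac{\eta^2}{R^2}N(\alpha)\Big)\frac{d\alpha}{\alpha}.\tag{2.8}$$
*The constants $c,C>0$ depend only on $\Lambda$.*

*Proof.* We cover $K$ by finitely many sets to which Lemma 2.5 applies. By (2.7) we have $R\le\|x^\dagger\|/3$. Thus $\varrho:=\frac43\|x^\dagger\|$ bounds the norm on $K$, and $\eta\le\varrho$. Put $\sigma:=\eta/3$ and $\theta:=\sigma/(20\sqrt\Lambda)$.

*Step 1: a family of directions.* Let $P_K$ be the metric projection onto $K$, and set
$$D_\alpha:=\|P_Kx_\alpha-x_\alpha\|,\qquad u_\alpha:=\frac{P_Kx_\alpha-x_\alpha}{D_\alpha},\qquad w_\alpha:=\alpha(L+\alpha)^{-1}u_\alpha .$$
Then $\|w_\alpha\|\le1$ and $\|Aw_\alpha\|^2\le\alpha$. Let $p_\alpha$ and $r_\alpha$ be the functions of Lemma 2.5 for $w=w_\alpha$. They are continuous in $\alpha$. We have $A^*(Ax-z)+\alpha x=(L+\alpha)(x-x_\alpha)$, and $K$ is convex. Hence
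$$p_\alpha(x)+r_\alpha(x)=\langle x-x_\alpha,u_\alpha\rangle\ge D_\alpha\ge\eta\qquad\text{for }x\in K.\tag{2.9}$$

*Step 2: balancing.* For $x=x^\dagger+h\in K$,
$$\begin{aligned}p_\alpha(x)&=\langle b_\alpha+\alpha(L+\alpha)^{-1}h,u_\alpha\rangle\le\|b_\alpha\|+R,\\ r_\alpha(x)&=\langle(L+\alpha)^{-1}Lh-n_\alpha,u_\alpha\rangle\le\|n_\alpha\|+R.\end{aligned}$$
Moreover, $D_\alpha\ge\big|\|b_\alpha\|-\|n_\alpha\|\big|-R$. So (2.7) gives $D_{\bar\alpha}\ge2r_{\bar\alpha}(x)$, and (2.9) yields $p_{\bar\alpha}\ge r_{\bar\alpha}$ on $K$. If $\underline\alpha>0$, the same argument gives $p_{\alpha_0}\le r_{\alpha_0}$ on $K$ for $\alpha_0:=\underline\alpha$.

If $\underline\alpha=0$, this inequality holds for a sufficiently small $\alpha_0>0$. To see this, recall that $\|x_\alpha\|$ increases as $\alpha$ decreases. If it is unbounded, then $D_\alpha\to\infty$ while $p_\alpha\le\varrho$. If it is bounded, then $x_\alpha$ converges in norm by the spectral theorem, and so does $u_\alpha$. As $L$ is injective, $w_\alpha\to0$, and hence $p_\alpha\to0$ uniformly on $K$. In both cases $2p_\alpha\le D_\alpha$ on $K$ for small $\alpha$.

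By the intermediate value theorem, each $x\in K$ has some $\alpha\in[\alpha_0,\bar\alpha]$ with $p_\alpha(x)=r_\alpha(x)$. For this $\alpha$, (2.9) gives $D_\alpha\le2\varrho$ and therefore $\|x_\alpha\|\le3\varrho$.

*Step 3: discretization.* Let $x$ and $\alpha$ be as just described. Put $\tau:=\theta\eta/(41\varrho^2)$, and let $|\beta-\alpha|\le\tau\min\{\alpha,\beta\}$. We use the identity $x_\beta-x_\alpha=(\alpha-\beta)(L+\beta)^{-1}x_\alpha$ and the fact that $\mathrm{id}-P_K$ is nonexpansive. They give
$$\|x_\beta-x_\alpha\|\le3\tau\varrho,\qquad\|u_\beta-u_\alpha\|\le6\tau\varrho/\eta,\qquad\|w_\beta-w_\alpha\|\le7\tau\varrho/\eta .$$
In passing from $\alpha$ to $\beta$, the value $p(x)$ thus changes by at most $7\tau\varrho^2/\eta$. By (2.9), the sum $p(x)+r(x)$ changes by at most $27\tau\varrho^2/\eta$. Consequently,
$$|p_\beta(x)-r_\beta(x)|\le41\tau\varrho^2/\eta=\theta,\qquad r_\beta(x)\ge(\eta-\theta)/2\ge\sigma.\tag{2.10}$$

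Put $M:=\lceil(1+\Lambda^2)R^2/\theta^2\rceil$. Cover $[\alpha_0,\bar\alpha]$ by finitely many intervals $[(1+\tau)^{-j-1}\bar\alpha,(1+\tau)^{-j}\bar\alpha]$, all contained in $[\underline\alpha/2,\bar\alpha]$. In each of them choose a point $\beta$ where $e^{-N/(8M)}$ does not exceed its mean over the interval with respect to $d\alpha/\alpha$. Every $x\in K$ satisfies (2.10) for one of these points. Their set is denoted by $\mathcal B$.

*Step 4: choice of $V_0$.* Fix $\beta\in\mathcal B$, and put $d:=\lfloor(N(\beta)-4)/M\rfloor$. Assume for the moment that $d\ge1$. Then $X_\beta$ contains $M$ mutually orthogonal subspaces of dimension $d$, all orthogonal to $w_\beta$, $Lw_\beta$, $x^\dagger$ and $A^*\xi$. Let $P_1,\dots,P_M$ be the corresponding projections.

For $x=x^\dagger+h\in K$ we have $P_ix=P_ih$ and $P_iA^*(Ax-z)=P_iLh$. Moreover,
$$\sum_{i=1}^M\big(\|P_ih\|^2+\beta^{-2}\|P_iLh\|^2\big)\le(1+\Lambda^2)R^2\le M\theta^2 .$$
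So the last two conditions of (2.3) hold for at least one $i$. Let $B_{\beta,i}$ be the closed set of those $x\in K$ that satisfy (2.3) for $\beta$, $w_\beta$ and $P_i$. We have shown that these sets cover $K$.

*Step 5: averaging.* Let $G_{\beta,i}$ and $V_{\beta,i}$ be the group and the subspace constructed in Lemma 2.5. Let $Y_1$ be the span of all $AV_{\beta,i}$. For $Y_0\supseteq Y_1$, the measure $\mathbb P_{z,Y_0}$ is invariant under right multiplication by each $G_{\beta,i}$. We average Lemma 2.4 over $f$, with $\omega=\varrho^2$, and use $d\ge N(\beta)/M-5$. This gives
$$\mathbb P_{z,Y_0}\big(\Gamma^\gamma(B_{\beta,i})\big)\le2(1+\varrho^2/\gamma)\,e^{-N(\beta)/(8M)}.$$
Summation over $\beta$ and $i$ yields
$$\mathbb P_{z,Y_0}\big(\Gamma^\gamma(K)\big)\le\frac{2M(1+\varrho^2/\gamma)}{\ln(1+\tau)}\int_{\underline\alpha/2}^{\bar\alpha}e^{-N(\alpha)/(8M)}\frac{d\alpha}\alpha .$$
If $d\le0$ for some $\beta\in\mathcal B$, then $N(\beta)<5M$. The right-hand side then exceeds one, so the estimate holds in that case too.

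Finally, $M\le CR^2/\eta^2$, and each of $M$, $1+\varrho^2/\gamma$ and $1/\ln(1+\tau)$ is at most $C\|x^\dagger\|^2/\eta^2$. This proves (2.8). □

**Corollary 2.7 (optimality of least squares).** *Let Assumption 2.2 hold, and fix $\varepsilon\in(0,1)$ and $m,k\in\mathbb N$. There is $\delta_0>0$ with the following property. Let $\delta\le\delta_0$ and $\|z-Ax^\dagger\|\le\delta$, and assume that $E:=\operatorname{err}_{LS}(z)\ge\delta^m$. Let $Q$ be an orthogonal projection in $X$ of rank at most $k$. Then there is a finite-dimensional $Y_0\subseteq Y$ such that, for every fitting functional $S$, the following hold with $\mathbb P_{z,Y_0}$-probability at least $1-\varepsilon$:*

*(i) $\operatorname{err}_S(g,z)\ge(1-\varepsilon)\operatorname{err}_{LS}(z)$;*

*(ii) every $x\in\mathcal M_S(g,z)$ with $\|x-x^\dagger\|\le kE$ satisfies $\inf_{\alpha>0}\|Q(x-x_\alpha)\|\le\varepsilon E$.*

*Proof.* Put $R:=kE$ and $\eta:=\varepsilon E/3$. For (i), let $K$ be the closed ball of radius $(1-\varepsilon)E$ around $x^\dagger$.

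For (ii), cover the image under $Q$ of the closed ball of radius $R$ around $x^\dagger$ by at most $(1+6k/\varepsilon)^k$ balls of radius $\eta$. Keep only those centres $c_i$ that have distance greater than $2\eta$ from $\{Qx_\alpha:\alpha>0\}$, and put
$$K_i:=\{x:\|x-x^\dagger\|\le R,\ \|Qx-c_i\|\le\eta\}.$$
The sets $K$ and $K_i$ have distance at least $\eta$ from all $x_\alpha$. If $\mathcal M_S(g,z)$ meets none of them, then (i) and (ii) hold.

By (2.2), $E\to0$ uniformly in $z$ as $\delta\to0$. Also by (2.2), condition (2.7) holds for small $\delta$ with $\underline\alpha=0$ and $\bar\alpha=C_1\max\{E,\delta^{2/3}\}$, if the constant $C_1$ is large enough. Since $E\ge\delta^m$, we have $\bar\alpha\le C_1E^{2/(3m)}$. For each of our sets, the bound (2.8) is therefore at most
$$C'E^{-6}\int_0^{C_1E^{2/(3m)}}e^{-c'\alpha^{-\mu}}\frac{d\alpha}\alpha,$$
with constants independent of $z$, $\delta$ and $Q$. This tends to zero as $E\to0$. It remains to take for $Y_0$ the sum of the finitely many spaces $Y_1$. □

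Item (ii) explains item (i). A competitive fitting functional reproduces a least squares solution, up to a perturbation that is almost orthogonal to any finite-dimensional subspace fixed in advance.

### 2.4 Convergence rates

We return to general penalties and look for a single motion $g$ that works as $\delta\to0$. Define
$$R_S(g,\delta):=\sup_{\|z-Ax^\dagger\|\le\delta}\operatorname{err}_S(g,z),$$
and define $R_{LS}(\delta)$ in the same way. For $\delta>0$, let $\alpha(\delta)$ be the unique solution of $2\sqrt{\Lambda\alpha}\,\|b_\alpha\|=\delta$. Put $e(\delta):=\|b_{\alpha(\delta)}\|$ and $c_1:=1/(40\Lambda^{3/2})$.

**Theorem 2.8 (convergence rates).** *Let Assumption 2.2 hold.*

*(i) For all sufficiently small $\delta$ we have $e(\delta)\ge c\,\delta^{2/3}$ with a constant $c>0$, and*
$$c_1e(\delta)\le R_{LS}(\delta)\le(\kappa+2)(1+\sqrt\Lambda)\,e(\delta).$$

*(ii) Let $\delta_j\to0$, and let $S_j$ be arbitrary fitting functionals. For all $g$ in a comeager subset of $\mathcal G$,*
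$$R_{S_j}(g,\delta_j)\ge c_1e(\delta_j)\quad\text{for infinitely many }j.$$

*Proof.* Write $\alpha=\alpha(\delta)$ and $e=e(\delta)$. By (2.2), $e\ge c'\alpha$ for small $\delta$. Hence $e^3\ge c'\alpha e^2=c'\delta^2/(4\Lambda)$.

The map $x\mapsto A^*(Ax-z)+\alpha q(x)$ is strongly monotone with constant $\alpha$ and vanishes at $x_\alpha$. At $x^\dagger+h_0$, where $h_0:=n_\alpha-b_\alpha$, its value is $\alpha(q(x^\dagger+h_0)-q(x^\dagger)-h_0)$. Thus $\|x_\alpha-x^\dagger\|\le(\kappa+2)\|h_0\|$. Together with (2.2), this gives the upper bound in (i).

For the lower bounds let $\delta$ be small. Choose a unit vector $v\in X_\alpha$ orthogonal to $b_\alpha$, and put
$$\xi:=eAL^{-1}(L+\alpha)v,\qquad z_\delta:=Ax^\dagger+\xi .$$
Then $n_\alpha=ev$ and $\|\xi\|\le2e\sqrt{\Lambda\alpha}=\delta$. We apply Lemma 2.5 with
$$w:=\alpha(L+\alpha)^{-1}\frac{b_\alpha-n_\alpha}{\sqrt2\,e},\qquad\sigma:=\frac e2,$$
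and with a subspace $V_0\subseteq X_\alpha$ of dimension $d=\lceil\alpha^{-\mu}\rceil-4$ that is orthogonal to $w$, $Lw$, $q(x^\dagger)$ and $A^*\xi$. We have $\|Lw\|\le\alpha$ and $p(x^\dagger)=r(x^\dagger)=e/\sqrt2$.

At $x=x^\dagger+h$, the values of $p$ and $r$ differ from $e/\sqrt2$ by at most $\kappa\|h\|$ and $\|h\|$, respectively. The last two norms in (2.3) are at most $\kappa\|h\|$ and $\Lambda\|h\|$. So (2.3) holds on the closed ball $B_\delta$ of radius $c_1e=\theta/\Lambda$ around $x^\dagger$.

Here $\gamma=e^2/(48\Lambda)$ is at least a constant times $\alpha^2$, and $\Omega$ is bounded on $B_\delta$ uniformly in $\delta$. Hence $(1+\omega/\gamma)\exp(-d/8)<1$ for small $\delta$. Let $G_\delta$ be the group from Lemma 2.5, and let $\Gamma_\delta:=\Gamma^\gamma(B_\delta)$ for the data $z_\delta$. Lemma 2.4 shows that, for every $S$,
$$\text{no coset }fG_\delta\text{ is contained in }\Gamma_\delta.\tag{2.11}$$
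For $g\notin\Gamma_\delta$ we have $R_S(g,\delta)\ge c_1e$. In particular, this proves the lower bound in (i).

Next we show that the groups $G_\delta$ shrink to the identity. Let $\Pi_\delta$ be the orthogonal projection onto $AV$. By (2.4),
$$\|L\tilde v\|\le(\Lambda+1)\alpha\|v\|\le\Lambda\sqrt\alpha\,\|A\tilde v\|\qquad\text{for }v\in V_0 .$$
Therefore $\|\Pi_\delta Ax\|\le\Lambda\sqrt\alpha\,\|x\|$ for all $x$. Since $\Pi_\delta$ vanishes on the orthogonal complement of the range of $A$, it tends to zero strongly. By (2.5), for every $y\in Y$,
$$\max_{g\in G_\delta}\|gy-y\|\le2\|\Pi_\delta(y-Ax^\dagger)\|+2\delta\to0 .$$

Now form $\Gamma_{\delta_j}$ with $S=S_j$, and suppose that $\Gamma:=\bigcap_{j\ge J}\Gamma_{\delta_j}$ is non-meager for some large $J$. By Lemma 2.3 (iii), it is comeager in some nonempty open set $O$. Choose a nonempty open set $O'$ and a neighbourhood $W$ of the identity with $O'W\subseteq O$. Choose $j\ge J$ with $G_{\delta_j}\subseteq W$.

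For each $g\in G_{\delta_j}$, the set $\{f\in O':fg\in\Gamma\}$ is comeager in $O'$. These finitely many sets have a common point $f$, which contradicts (2.11). Hence every such $\Gamma$ is meager, and (ii) follows. □

In the next corollary the fitting functional $S=S_\delta$ may depend on the noise level.

**Corollary 2.9.** *Let Assumption 2.2 hold.*

*(i) (Saturation.) For every family $(S_\delta)$, the set of $g$ with $R_{S_\delta}(g,\delta)=o(\delta^{2/3})$ is meager.*

*(ii) (Converse result.) Let $0<\nu<1$. There is a family $(S_\delta)$ with $R_{S_\delta}(g,\delta)=O(\delta^{\nu/(\nu+1)})$ for a non-meager set of $g$ if and only if, for some $C>0$,*
$$\tfrac12\|x-x^\dagger\|^2\le\Omega(x)-\Omega(x^\dagger)+C\|Ax-Ax^\dagger\|^{2\nu/(\nu+1)}\quad\text{for all }x\in X.\tag{2.12}$$

*(iii) (Sharp constant.) If $\Omega(x)=\|x\|^2$, then*
$$\lim_{\delta\to0}\ \frac{\inf_S\ \sup_{g\in\mathcal G}R_S(g,\delta)}{R_{LS}(\delta)}=1 .$$

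*Proof.* Item (i) is immediate from Theorem 2.8.

Inequality (2.12) gives the stated rate for least squares by the usual argument, see [4, Theorem 2.14]. Conversely, let the rate hold on a non-meager set. Then $e(\delta)=O(\delta^{\nu/(\nu+1)})$. Otherwise we could apply Theorem 2.8 (ii) to a sequence along which the quotient tends to infinity, and obtain a contradiction. By the definition of $e$, it follows that $\|b_\alpha\|\le C\alpha^{\nu/2}$ for all $\alpha>0$.

The remaining step is as in the least squares theory (cf. [8]). With $q^\dagger:=q(x^\dagger)$,
$$\|A(L+\alpha)^{-1}q^\dagger\|^2\le\langle(L+\alpha)^{-1}q^\dagger,q^\dagger\rangle=\int_\alpha^\infty\frac{\|b_\beta\|^2}{\beta^2}\,d\beta\le C\alpha^{\nu-1}.$$
Since $q^\dagger=b_\alpha+L(L+\alpha)^{-1}q^\dagger$, we get
$$-2\langle q^\dagger,h\rangle\le\tfrac12\|h\|^2+C\alpha^\nu+C\alpha^{(\nu-1)/2}\|Ah\|.$$
For $h=x-x^\dagger\neq0$, the choice $\alpha=\|Ah\|^{2/(\nu+1)}$ together with (2.1) yields (2.12).

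In (iii) the quotient is at most one. Given $\varepsilon$, choose $z$ with $\|z-Ax^\dagger\|\le\delta$ and $\operatorname{err}_{LS}(z)\ge(1-\varepsilon)R_{LS}(\delta)$. By Theorem 2.8 (i), this error exceeds $\delta$ when $\delta$ is small. Corollary 2.7 with $m=1$ then bounds the quotient from below by $(1-\varepsilon)^2$. □

**Remark 2.10.** If $S$ depends only on $y-z$, as norms and Huber functionals do, the translation part of $g$ has no effect. The results then concern the linear operators $UA$ with $U$ orthogonal. For general $S$, translations are needed. Indeed, for $\Omega(x)=\|x\|^2$ and linear $g$, the functional $\|y-cz\|^2$ produces $cx_\alpha$. A suitable $c$ removes the bias when $x^\dagger$ is an eigenvector of $L$.

## 3 Examples

So far the noise has been moved together with the operator. We now draw the operator first and the noise afterwards, independently.

Let $\Omega(x)=\|x\|^2$. Fix $a>\frac12$ and a nonzero element of $\ell^2$. For $\delta>0$ and an integer $n\ge\delta^{-1/a}$, let
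$$X=Y=\mathbb R^n,\qquad A=\operatorname{diag}(1^{-a},2^{-a},\dots,n^{-a}),$$
and let $x^\dagger$ consist of the first $n$ coordinates of the fixed element. The random motion is
$$g(y):=y^0+U(y-Ax^\dagger).\tag{3.1}$$
Here $U$ is Haar distributed on $O(n)$, and $y^0$ is independent of $U$ and uniform on a ball. In this section $\operatorname{err}_S$ refers to the operator and the data that are actually observed.

### 3.1 White noise

**Proposition 3.1.** *Fix $\varepsilon\in(0,1)$ and $m\in\mathbb N$. Let $\delta$ be sufficiently small, let $n\ge\delta^{-1/a}$, and let the ball in (3.1) be sufficiently large, depending on $\delta$ and $n$. Let the operator be $gA$ and the data be $y^0+\xi'$, where $\xi'\sim\mathcal N(0,\delta^2I)$ is independent of $g$. Then every fitting functional $S$ satisfies*
$$\mathbb P\big(\operatorname{err}_S<(1-\varepsilon)\operatorname{err}_{LS}-\delta^m\big)\le\varepsilon .$$

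*Proof.* Let $\xi\sim\mathcal N(0,\delta^2I)$, $z:=Ax^\dagger+\xi$ and $E:=\operatorname{err}_{LS}(z)$. Take $\Lambda=16$ and $\mu=1/(4a)$. Counting eigenvalues gives $\dim X_\alpha\ge\alpha^{-\mu}$ for $\delta^2\le\alpha\le\alpha_1$, where $\alpha_1>0$ depends only on $a$.

Put $\underline\alpha:=2\delta^2$. The coordinates in $X_{\delta^2}$ show that $21\|n_{\underline\alpha}\|^2$ dominates a $\chi^2$ variable with at least $\delta^{-2\mu}$ degrees of freedom. Since $a>\frac12$, we also have $\mathbb E\|A^*\xi\|^2=O(\delta^2)$. So with probability tending to one as $\delta\to0$, uniformly in $n$,
$$\|n_{\underline\alpha}\|\ge3(\|x^\dagger\|+1)\qquad\text{and}\qquad\|n_\alpha\|\le\delta^{2/3}/\alpha\quad\text{for all }\alpha>0 .$$
On this event, $E\le\|b_{\delta^{1/3}}\|+\delta^{1/3}\to0$. Moreover, (2.7) holds with $R=E$ and $\bar\alpha=C_1\max\{E,\delta^{1/3}\}$ for a large constant $C_1$.

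Only the case $E>\delta^m$ matters. Apply Theorem 2.6 with $Y_0=Y$ and $\eta=\varepsilon E$ to the closed ball of radius $(1-\varepsilon)E$ around $x^\dagger$. As in Corollary 2.7, the bound (2.8) tends to zero uniformly. The theorem also applies to all translates of $S$. Hence, for any fixed $\zeta\in\mathbb R^n$, the event in question has probability at most $\varepsilon/2$ under the motion $y\mapsto\zeta+U(y-z)$, with data $\zeta$.

This motion has the form (3.1) with $y^0=\zeta-U\xi$. Now let $\zeta$ be uniform on a ball and independent of $(U,\xi)$. If the ball is large, the law of $(y^0,U,\xi)$ is within total variation distance $\varepsilon/2$ of the product of the uniform, Haar and Gaussian laws. Under that product law the data are $y^0+\xi'$, where $\xi':=U\xi$ is white noise independent of $(y^0,U)$. □

### 3.2 Poisson data

The main example in [4] is the Kullback–Leibler functional
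$$S_{KL}(y,z)=\sum_{k=1}^n\Big(z_k\ln\frac{z_k}{ty_k}+ty_k-z_k\Big)$$
for independent counts $z_k$ with Poisson laws of means $tF(x^\dagger)_k$, where $t$ is the exposure time. We show that this functional is optimal in the limit of high counts and low contrast. Fix a background $\bar y\in(0,\infty)^n$. With $g$ from (3.1), consider
$$F_t(x)_k:=\bar y_k+\delta^{-1}\sqrt{\bar y_k/t}\;(gAx)_k$$
on the set where $F_t(x)\ge0$.

**Proposition 3.2.** *Fix $\varepsilon\in(0,1)$ and $m\in\mathbb N$. Let $\delta$ be sufficiently small, let $n\ge\delta^{-1/a}$, and let the ball in (3.1) be sufficiently large. There is $t_0$ such that, for all $t\ge t_0$ and all Borel functions $S:[0,\infty)^n\times\mathbb N_0^n\to[0,\infty]$, Poisson data for $F_t$ satisfy*
$$\mathbb P\big(\operatorname{err}_S<(1-\varepsilon)\operatorname{err}_{S_{KL}}-\delta^m\big)\le\varepsilon .$$

*Proof.* Choose $\delta\le\frac12$ and the ball so that Proposition 3.1 holds with $\varepsilon/2$ and $m+1$. Let $\zeta=y^0+\xi'$ be the Gaussian data of that proposition. Let $\hat z_k(\zeta)$ be the nonnegative integer nearest to $t\bar y_k+\delta^{-1}\sqrt{t\bar y_k}\,\zeta_k$.

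By the local limit theorem for the Poisson law, the total variation distance between $z$ and $\hat z(\zeta)$, given $g$, tends to zero as $t\to\infty$. The convergence is uniform because $y^0$ is bounded. We may therefore replace $z$ by $\hat z(\zeta)$, at a cost that tends to zero uniformly in $S$.

Now $S(F_t(x),\hat z(\zeta))$, set to $\infty$ outside the domain of $F_t$, is a Borel function of $gAx$ and $\zeta$ that does not otherwise depend on $g$. So it is a fitting functional for the Gaussian problem. Hence
$$\operatorname{err}_S\ge(1-\varepsilon)\operatorname{err}_{LS}-\delta^m/2$$
with probability at least $1-\varepsilon/2$.

For fixed $g$ and $\zeta$, Taylor expansion gives $2\delta^2S_{KL}(F_t(x),\hat z(\zeta))\to\|gAx-\zeta\|^2$, locally uniformly in $x$. These functions are convex. For each fixed regularization parameter, the minimizers therefore converge to the corresponding least squares solution. Thus $\limsup_{t\to\infty}\operatorname{err}_{S_{KL}}\le\operatorname{err}_{LS}$. Consequently $\operatorname{err}_{S_{KL}}\le\operatorname{err}_{LS}+\delta^m/2$ with probability tending to one. Combining the two estimates proves the claim. □

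## 4 Conclusions and open questions

For mildly ill-posed linear equations with a quadratic penalty, a fitting functional can gain on least squares asymptotically only through information on the position of the operator or of the noise in the data space. Giving up the metric axioms, convexity or continuity gains nothing by itself. For smooth, strongly convex penalties, the saturation at $\delta^{2/3}$ and the necessity of variational inequalities for low-order Hölder rates hold generically for every fitting functional.

Several questions remain. Our proofs need many singular values of comparable size, so they do not cover exponentially ill-posed problems. The constant one is proved only for the squared norm, and only with motions that may depend on the noise level. We do not know whether a single motion achieves it.

Nonsmooth penalties, such as the $\ell^1$-norm or total variation, violate (2.1), and for nonlinear operators the reflections need not preserve the range. Lemma 2.4 uses neither smoothness nor linearity in an essential way, so the task in both cases is to find a substitute for Lemma 2.5. Finally, Proposition 3.2 concerns high counts. An analogous comparison for individual Poisson problems with few counts per pixel is open.
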